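# What Is a Source Model Worth? The Sample Complexity of Efficient Class-Incremental Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Class-Incremental Domain Adaptation (CIDA), a source model is upgraded to a shifted domain with new classes, using unlabeled data and one label per new class. We determine how much unlabeled data this takes when the target features form a high-dimensional Gaussian mixture. The answer holds for every class and every joint law of labels and source outputs. It is given by a min-max number $q_c\in(0,1]$: to an efficient learner, an unlabeled sample of class $c$ is worth $q_c$ labeled ones. A source-free, polynomial-time algorithm attains this rate up to one logarithmic factor by selecting confident samples and learning the classes incrementally. Below this rate, low-degree polynomials fail, even with the source data and the one-shot labels. Exhaustive search needs no source model, so the benefit of the source is computational. For Gaussian prototypes we compute the exact exponent of $q_c$ and an optimal confidence threshold, and show that hard pseudo-labels generally lose a polynomial factor.

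## 1 Introduction

A trained classifier is rarely used only in the domain where it was trained. For example, consider a *wildlife recognizer* moved to another continent. Familiar species look different there, and many species are new. Unlabeled images are available, but the original training set is not, and an expert can label only one image per new species.

Kundu *et al.* [1] introduced this problem as CIDA. Their method ships Gaussian prototypes with the source model, pseudo-labels each target sample by its nearest *guide* (a class representative), and trains a target-specific latent space on the most confident 20% of the samples. Its empirical success raises the question, "how much does a given source model reduce the data needed to learn the target classes?"

Two lines of theory come close. Precise analyses of self-training on mixtures [3–6] treat two classes and particular training rules. The theory of clustering [7–10] treats many classes and has computational lower bounds, but has no source model. Neither covers a source that is reliable on some classes, confuses others, and has never seen the rest (Table 1).

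**Table 1.** Scope of results for high-dimensional mixtures.

| | Many classes | Arbitrary source outputs | Computational lower bound |
|---|:-:|:-:|:-:|
| Self-training [3–6] | ✗ | ✗ | ✗ |
| Sparse semi-supervised learning [11] | ✗ | ✗ | ✓ |
| Clustering [8–10] | ✓ | ✗ | ✓ |
| This paper | ✓ | ✓ | ✓ |

We make three contributions.

- We give a class-by-class formula for the sample complexity of CIDA, and a source-free algorithm that attains it up to a factor $\log n$.
- We prove the matching low-degree lower bound. The proof is a short induction that allows a different label prior for every sample.
- We evaluate the formula for noisy, open-set and prototype-based sources. This shows how to choose the confident set, and what new classes cost.

## 2 Background

The analysis in [1] extends the bound of Ben-David *et al.* [2], which controls the target risk by the source risk, a discrepancy, and the risk of the best joint classifier. Such a bound does not say whether an efficient method can make these terms small from a given sample.

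**What does self-training theory leave open?** With many classes, a source can be almost always wrong and still be useful. Also, learning one class makes others easier to find. Neither effect is captured by the binary analyses [3–6, 11]. The second moment of the label posterior does appear in the message-passing recursions of [6, 7], and our formula is built from that quantity.

**What does clustering theory leave open?** Take $K$ balanced classes at separation $\Delta$ in dimension $d$, and put $N=d/\Delta^4$. In the regime studied here, and up to logarithms, clustering is possible with $N$ samples per class, while low-degree polynomials need $KN$. The computational threshold was predicted by Lesieur *et al.* [7]. Both thresholds were established by Even, Giraud and Verzelen [8, 9], whose work is the closest to ours. Their setting corresponds to an uninformative source, for which [9] also obtains the sharp constant. We locate every source model between $N$ and $KN$.

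**How is hardness measured?** We use the low-degree estimation framework of Schramm and Wein [12]. Its lower bounds are unconditional statements about polynomials. They are standard evidence, though not proof, that time roughly exponential in the degree is needed [13]. We use dual certificates in the sense of Sohn and Wein [14]. Recent work gives exact asymptotic errors at growing degree for rank-one matrix models with a fixed prior [15, 16]. Here we need bounds that are uniform in the number of classes and in the priors.

**What do we assume?** Target classes are spherical Gaussians, and the source output is independent of the target features given the class. This is the two-view assumption of co-training [17]. It holds exactly if the source model is any function of a fixed linear latent space and the features are the component orthogonal to that space. Nothing is assumed about the accuracy of the source or its pattern of errors.

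## 3 The Worth of a Source Model

Let $(y_i,s_i)$, $i\in[n]$, be i.i.d. copies of a pair $(y,s)$ with an arbitrary law. Here $y\in[K]$ is the label, $w_c=\mathbb P(y=c)>0$, and $s$ is the output of the source model. It may be a label, a score vector, an *unknown* flag, or anything else. The learner observes $s_i$ and
$$x_i=\mu_{y_i}+g_i\in\mathbb R^d,\qquad g_i\sim\mathcal N(0,I_d).$$
The noise vectors, the family of centers, and the pairs $(y_i,s_i)$ are mutually independent. The source data and model are regarded as fixed.

The algorithms know $\Delta$ and work for all **separated** centers:
$$\big|\,\|\mu_c\|^2-\Delta^2\big|\le \Delta^2/100,\qquad \langle\mu_c,\mu_{c'}\rangle\le\Delta^2/2\quad(c\ne c').$$
The lower bounds use **random** centers, drawn i.i.d. from $\mathcal N(0,\Delta^2I_d/d)$. These are separated with probability at least $1-2K^2e^{-\Omega(d)}$.

Put $N=d/\Delta^4$ and $L=\log n$, with $n\ge\max(K,10)$. A guide that averages $a$ labeled samples has signal $\Delta^2$ against noise $\sqrt{d/a}$. Thus $N$ is the number of labels per class at which nearest-guide classification begins to work. We consider the regime
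$$C(KL+L^2)\le\Delta^4\le d/(CL).\tag{1}$$
Here one-shot classification would work in the span of the centers, but does not work in $\mathbb R^d$. A target-specific latent space must therefore be learned.

**Definition 1 (Worth).** For $c\in S\subseteq[K]$, let $\pi^S_c(s)=\mathbb P(y=c\mid s,\ y\in S)$ and
$$\kappa(c\mid S)=\mathbb E\big[\mathbf 1\{y\in S\}\,\pi^S_c(s)^2\big]=\mathbb E\big[\mathbf 1\{y=c\}\,\pi^S_c(s)\big].$$
Define
$$\kappa_c=\min_{S\ni c}\ \max_{c'\in S}\ \kappa(c'\mid S),\qquad q_c=\kappa_c/w_c.\tag{2}$$

Taking $S=\{c\}$ shows that $q_c\le1$. By Cauchy–Schwarz,
$$\kappa(c\mid S)=\max_\omega\frac{\mathbb E[\omega(s)\mathbf 1\{y=c\}]^2}{\mathbb E[\omega(s)^2\mathbf 1\{y\in S\}]}.\tag{3}$$
When $\omega$ is the indicator of a selection rule, this ratio is $w_c\times\text{recall}\times\text{precision}$, with precision measured among the classes in $S$. So (2) examines each set $S$ of classes that might remain unlearned, and asks how well its easiest member can be selected.

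The value is found greedily. Let $S_1=[K]$, let $c_t$ maximize $\kappa(\cdot\mid S_t)$, and let $S_{t+1}=S_t\setminus\{c_t\}$. Then
$$\kappa_{c_t}=\min_{u\le t}\kappa(c_u\mid S_u).\tag{4}$$
Indeed, each $S_u$ with $u\le t$ contains $c_t$. Conversely, if $S\ni c_t$ and $c_u$ is its first element in this order, then $u\le t$ and $S\subseteq S_u$. Hence $\kappa(c_u\mid S)\ge\kappa(c_u\mid S_u)$ by (3).

To *recover* class $c$ means to output exactly the set $\{i:y_i=c\}$.

**Theorem 1 (Sample complexity of CIDA).** *There is an absolute constant $C$ such that, under (1), the following hold for every law of $(y,s)$.*

*(a) For separated centers, a source-free polynomial-time algorithm outputs only true classes and recovers every class with*
$$n\,w_c\,q_c\ge CN\log n,$$
*with probability at least $1-2/n$. It uses the law only through $K\lceil\log_2n\rceil$ selection rules.*

*(b) For random centers, if*
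$$n\,w_c\,q_c\le N/C,$$
*then every polynomial $f$ of degree at most $N/C$ in the target features satisfies*
$$\mathbb E\big(f-\mathbf 1\{y_1=c\}\big)^2\ge w_c\,(1-2q_c-1/n).$$
*The features may include one labeled sample of every class. The coefficients may depend arbitrarily on $s_1,\dots,s_n$ and on the source data.*

*(c) For separated centers, an algorithm that ignores the source and runs in time $n^{O(NL)}\mathrm{poly}(d)$ outputs at most $K$ sets and recovers every class with $nw_c\ge CN\log n$, with probability at least $1-2/n$.*

The estimator $f=0$ has error $w_c$. So when $q_c$ is small, the passage from nearly trivial error in (b) to exact recovery in (a) takes only a factor $O(\log n)$ in sample size. Part (c) shows that the factor $1/q_c$ is a computational cost. Its running time matches the degree in (b) up to logarithms in the exponent.

### 3.1 A class-incremental upgrade

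The algorithm receives a family $\mathcal A$ of subsets of $[n]$, chosen from the source outputs. It combines spectral projection, as in [18], with the repeated removal of recovered clusters, as in [19]. Let $C_0$ be a large absolute constant and put
$$h(b)=\sqrt{Nb}+NL.$$
Start with $R=[n]$. Each round has three steps.

**a) Confident sets.** For each $A\in\mathcal A$, let $B=A\cap R$ and $b=|B|$. Skip $B$ if $b<C_0^2h(b)$. Otherwise set $\tau=C_0\Delta^2h(b)$.

**b) Target-specific latent space.** For distinct $i,j\in R$, let $X$ be the matrix whose $b'$ rows are the features of $B\setminus\{i,j\}$. Let $\psi(t)=1/t$ for $t\ge\tau$, and $\psi(t)=0$ otherwise. Define
$$Q=\begin{cases}X^\top\psi(XX^\top-dI)\,X,&b'\le d,\\ \text{the spectral projector of }X^\top X-b'I\text{ on }[\tau,\infty),&b'>d.\end{cases}$$
Join $i$ and $j$ if $x_i^\top Qx_j\ge0.85\Delta^2$. This gives one graph on $R$ for each $B$.

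**c) Adding classes.** Accept a connected component of this graph if it has at least $C_0^2h(b)$ elements in $B$. Once all $A$ are processed, output the accepted components and remove them from $R$. Stop if there are none.

Call a class **heavy** in $B$ if it has at least $C_0^2h(|B|)$ samples in $B$. The **ideal process** starts with $R=[n]$ and, in each round, removes every class that is heavy in some $A\cap R$.

**Theorem 2 (Upgrade guarantee).** *Assume (1). Fix any labels, any separated centers, and any family of at most $n^2$ sets. With probability at least $1-1/n$ over the noise, the algorithm outputs exactly the classes removed by the ideal process.*

The algorithm does not need to know which sets are useful. If the target law is unknown, one can supply any rules that induce at most $n^2$ subsets, such as all thresholds on each of $K$ source scores. Theorem 1(a) then holds with (3) restricted to those rules.

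To name a recovered class, append its one-shot sample to the data, outside all the sets $A$. A test point is classified in the same way. Shared classes can instead be named from the source outputs of their members, whenever these determine the name.

### 3.2 A matching lower bound

Fix $S\subseteq[K]$. Suppose an oracle solves all the other classes: it reveals their centers and identifies and labels all their samples. An **$S$-estimator of degree $D$** is a polynomial of degree at most $D$ in the remaining features, including $\ell$ additional labeled samples per class. Its coefficients are arbitrary measurable functions of the source outputs and of everything the oracle reveals.

**Theorem 3 (No improvement on the source).** *Let the centers be random, $\Delta\ge1$ and $0<\delta<1$. Suppose that*
$$\eta:=\frac{2n\max_{c\in S}\kappa(c\mid S)+\log(K/\delta)+\ell+2D+3}{N}\le\frac1{600}.$$
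*Then, for every $c\in S$ and every $S$-estimator $f$ of degree $D$,*
$$\mathbb E\big(f-\mathbf 1\{y_1=c\}\big)^2\ge(1-\delta)\big(w_c-e^{16\sqrt\eta}\,\kappa(c\mid S)\big).$$

The estimator $\mathbf 1\{y_1\in S\}\pi^S_c(s_1)$ ignores the features and has error $w_c-\kappa(c\mid S)$. Thus, for small $\eta$ and $\delta$, low-degree adaptation gains almost nothing over recalibrating the source. Theorem 3 does not need (1). All proofs are in the Supplementary Material.

## 4 Discussion

In this section the classes are balanced. By Theorem 1, the cost of class $c$ is about $N/q_c$ unlabeled samples per class.

**a) Accuracy does not determine worth.** If $\kappa(c\mid[K])$ is the same for all $c$, then (2) and (3) give $q_c=\mathbb E\|\pi^{[K]}(s)\|^2$. This lies between the Bayes accuracy from $s$ and its square. Table 2 shows that both extremes occur, up to constants.

**Table 2.** Worth of some symmetric sources.

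| Source output | $q_c$ |
|---|---|
| Uninformative | $1/K$ |
| True label with probability $p$, otherwise a uniform wrong label | $p^2+(1-p)^2/(K-1)$ |
| True label with probability $p$, otherwise *unknown* | $p+(1-p)/K$ |
| A uniform list of $m$ labels containing the true one | $1/m$ |

**b) Effect of new classes.** Suppose the source output has the same law on $m$ new classes. Taking $S$ to be this set gives $q_c\le1/m$ for each of them. Their total cost is therefore at least of order $m^2N$. By Theorem 3, even $N/C$ labels per class do not change this.

Incremental learning can avoid paying for the shared classes too. Suppose there are $k$ shared classes, each labeled correctly with probability $p$ and otherwise flagged *unknown*, while new classes are always flagged. Initially, every rule for a new class has precision times recall at most $1/(m+(1-p)k)$. Yet $q_c\ge\min(p,1/m)$, because every $S$ either contains a shared class or has at most $m$ elements. Learning the shared classes first removes the dependence on $k$.

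**c) Gaussian prototypes under domain shift.** Let the source have $k$ orthonormal prototype directions. The mean of a shared target class retains a component $\beta$ along its prototype, and the rest of it lies in the orthogonal complement. The means of the $m\le k$ new classes lie in that complement. Let $s$ be the vector of prototype scores and $x$ the orthogonal component. Then $s\sim\mathcal N(\beta e_c,I_k)$ for a shared class $c$, and $s\sim\mathcal N(0,I_k)$ for a new class.

**Proposition 1 (Prototype exponent).** *Let $\beta^2=2\theta\log k$ with $\theta\in(0,1)$ fixed, and put*
$$\varphi(\theta)=\begin{cases}1-2\theta,&\theta\le1/3,\\(1-\theta)^2/(4\theta),&\theta\ge1/3.\end{cases}$$
*As $k\to\infty$,*
$$q_c=k^{-\varphi(\theta)+o(1)}\ \ \text{(shared)},\qquad q_c=\min\{1/m,\,k^{-\varphi(\theta)}\}\,k^{o(1)}\ \ \text{(new)}.$$
*These rates are attained by the rule that selects everything, together with the rules*
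$$s_c\ge t\sqrt{2\log k},\qquad t=\min\Big\{2\sqrt\theta,\ \frac{1+\theta}{2\sqrt\theta}\Big\}.$$
*If $s$ is replaced by the hard pseudo-label $\arg\max_cs_c$, then*
$$q_c\le k^{-\min\{1,\,2(1-\sqrt\theta)^2\}+o(1)}.$$
*For shared classes this is polynomially worse whenever $\theta\ne1/4$.*

The accuracy of the source tends to zero throughout this range, yet it saves a polynomial factor on the shared classes. The confident set above is $k^{1-t^2+o(1)}$ times as large as the set pseudo-labeled $c$. For $\theta>1/4$ it is a vanishing fraction of that set, which supports the confidence filtering of [1]. For $\theta<1/4$ it is much larger, and most of its samples are closer to another prototype.

**d) Limitations.** Hardness is proved for low-degree polynomials, not for all efficient algorithms. A factor $\log n$ separates the two bounds, and Theorem 1(b) is informative only for $q_c<1/2$. The algorithm uses $\Delta^4\gtrsim K\log n$. Well below that separation, other thresholds arise even without a source [10].

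## 5 Conclusion

We characterized the unlabeled data that efficient CIDA needs on Gaussian mixtures, for every law of source outputs and every class. The governing quantity is precision times recall, evaluated along the best order of learning. Confident samples, a target-specific latent space and incremental addition of classes together attain it. Removing the logarithmic gap and relaxing the two-view assumption remain open.

---

# Supplementary Material

| Statement | Proof |
|---|---|
| Theorems 3 and 1(b) | S1 |
| Theorems 2 and 1(a) | S2 |
| Theorem 1(c) | S3 |
| Proposition 1 | S4 |

## S1 The lower bound

### S1.1 Definitions

**Definition 2 (Instance).** An instance is a finite list $\pi=(\pi_i)$ of probability vectors on $[K]$. It generates independent labels $y_i\sim\pi_i$, random centers, and features $x_i=\mu_{y_i}+g_i$. Its *load* is
$$T(\pi)=\max_c\sum_i\pi_i(c)^2.$$
A labeled sample is one whose prior is a point mass.

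**Definition 3 (Low-degree norm).** For a random tensor $Z$, let $\|Z\|^2$ be the sum of the second moments of its entries. Let $\Pi_D$ project each entry orthogonally in $L^2$ onto the polynomials of degree at most $D$ in $x$, with $\Pi_{-1}=0$. Put $\|Z\|_D=\|\Pi_DZ\|$.

If $\mathbb E[fZ]=\mathbb E[f\tilde Z]$ for all such polynomials $f$, then $\|Z\|_D\le\|\tilde Z\|$.

**Definition 4 (Pattern).** A pattern $P$ is a set of pairs $(i,c)$. Put
$$\mathbf 1_P=\prod_{(i,c)\in P}\mathbf 1\{y_i=c\},\qquad \pi(P)=\prod_{(i,c)\in P}\pi_i(c).$$

### S1.2 A bound for every instance

The proof alternates between labels and centers, in the spirit of the cavity method. Integration by parts reduces estimating centers to estimating labels. Splitting the noise reduces estimating labels to estimating centers, in an instance with a few more labeled samples.

**Lemma 1.** *Let $\Delta\ge1$ and $0<\eta\le1/600$. Put $\rho=(2\sqrt\eta)^{1/2}\le1/2$ and $\lambda=e^{8\rho^2}=e^{16\sqrt\eta}\le2$. For every instance $\pi$, pattern $P$, integers $r,D\ge0$ and classes $c_1,\dots,c_r$ such that*
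$$T(\pi)+2(|P|+r+D)\le\eta N,\tag{5}$$
*we have*
$$\big\|\mathbf 1_P\ \mu_{c_1}\otimes\cdots\otimes\mu_{c_r}\big\|_D\le\pi(P)\,\lambda^{|P|/2}\rho^r.$$

**Proof.** We induct on $(D,r)$ in lexicographic order, over all instances and patterns simultaneously. Write $Z$ for the tensor on the left, $\Gamma=\pi(P)\lambda^{|P|/2}$, and $\sigma^2=\Delta^2/d$. Note that $\sigma^4d=1/N$, and that $r+D\le d$ by (5).

**Case $r\ge1$.** For each sample $i$, and for $2\le t\le r$, define
$$U_i=\Pi_{D-1}\Big[\mathbf 1_{P\cup\{(i,c_1)\}}\bigotimes_{u\ne1}\mu_{c_u}\Big],\qquad V_t=\mathbf 1\{c_t=c_1\}\,\Pi_D\Big[\mathbf 1_P\bigotimes_{u\ne1,t}\mu_{c_u}\Big].$$
The induction hypothesis applies to both. At most $|P|$ indices $i$ have $(i,c_1)\in P$. Hence
$$\sum_i\|U_i\|^2\le(\lambda T(\pi)+|P|)\,\Gamma^2\rho^{2r-2}\le2\eta N\,\Gamma^2\rho^{2r-2},\qquad\|V_t\|\le\Gamma\rho^{r-2}.\tag{6}$$

For $\mathbf j=(j_1,\dots,j_r)\in[d]^r$, let $\mathbf j^1$ omit entry $1$, and let $\mathbf j^{1t}$ omit entries $1$ and $t$. Write $\partial_{ij}=\partial/\partial g_{ij}$, which equals $\partial/\partial x_{ij}$ on functions of $x$. Let $f$ have degree at most $D$. Gaussian integration by parts in coordinate $j_1$ of $\mu_{c_1}$ gives
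$$\mathbb E[fZ(\mathbf j)]=\sigma^2\sum_i\mathbb E\big[\partial_{ij_1}f\cdot U_i(\mathbf j^1)\big]+\sigma^2\sum_{t=2}^r\mathbf 1\{j_t=j_1\}\,\mathbb E\big[fV_t(\mathbf j^{1t})\big].$$
The projections may be inserted because $\partial_{ij_1}f$ has degree at most $D-1$ and $f$ has degree at most $D$.

The adjoint of $\partial_{ij}$ is $\partial^*_{ij}=g_{ij}-\partial_{ij}$. Therefore $\|Z\|_D\le\sigma^2\|Z'\|+\sigma^2\|Z''\|$, where
$$Z'(\mathbf j)=\sum_i\partial^*_{ij_1}U_i(\mathbf j^1),\qquad Z''(\mathbf j)=\sum_{t=2}^r\mathbf 1\{j_t=j_1\}V_t(\mathbf j^{1t}).$$

To bound $Z'$, take scalar polynomials $F_i$ of degree at most $D$. The commutation relation between $\partial$ and $\partial^*$ gives
$$\mathbb E\Big(\sum_i\partial^*_{ij}F_i\Big)^2=\sum_i\mathbb EF_i^2+\sum_{i,i'}\mathbb E[\partial_{i'j}F_i\,\partial_{ij}F_{i'}]\le\sum_i\mathbb EF_i^2+\sum_{i,i'}\mathbb E(\partial_{i'j}F_i)^2.$$
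Conditionally on the labels and centers, $F_i$ has degree at most $D$ in $g$. Its Hermite expansion gives $\sum_{i',j}\mathbb E(\partial_{i'j}F_i)^2\le D\,\mathbb EF_i^2$. Summing over $j_1$, and then over $\mathbf j^1$, we obtain
$$\|Z'\|^2\le(d+D)\sum_i\|U_i\|^2.$$

In $Z''$, the term with index $t$ has squared norm $d\|V_t\|^2$. In the inner product of the terms $t\ne u$, the constraint $j_1=j_t=j_u$ makes each entry of $V_t$ and of $V_u$ occur exactly once. This inner product is thus at most $\|V_t\|\|V_u\|$, and so
$$\|Z''\|^2\le(d+r)\sum_t\|V_t\|^2.$$

Using (6), $r\le\eta N/2$ and $\rho^2=2\sqrt\eta$, we conclude that
$$\|Z\|_D\le\Gamma\big(2\sqrt\eta\,\rho^{r-1}+\sqrt\eta\,\rho^{r-2}\big)=\Gamma\rho^r\big(\rho+\tfrac12\big)\le\Gamma\rho^r.$$

**Case $r=0$.** If $P$ gives two labels to one sample, then $\mathbf 1_P=0$. So write $P=\{(i,z_i):i\in I\}$. Put $v_i=\mu_{z_i}-\mu_{y_i}$ for $i\in I$, and $v_i=0$ otherwise. The array $x+v$ has the law of $x$ with the labels in $I$ set to $z$. Hence, for $f$ of degree at most $D$,
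$$\mathbb E[f(x)\mathbf 1_P]=\pi(P)\,\mathbb Ef(x+v).\tag{7}$$

Condition on $y_I$, and write $\mathbb E'$ for the conditional expectation. For $i\in I$, realize
$$x_i=\frac{x_i'+x_i''}{2}+\frac{\xi_i}{\sqrt2},$$
where $x_i'$ and $x_i''$ are samples of class $y_i$ with independent standard noise, and $\xi_i$ is an independent standard Gaussian vector.

Replace each $i\in I$ by these two labeled samples. This gives an instance $\pi'$ with data $\tilde x$ and $T(\pi')\le T(\pi)+2|I|$. The array $\xi$ is independent of $(\tilde x,\mu)$. Expand in orthonormal Hermite polynomials of $\xi$:
$$f(x)=\sum_{|\alpha|\le D}f_\alpha(\tilde x)H_\alpha(\xi),\qquad\deg f_\alpha\le D-|\alpha|,\qquad\mathbb E'f^2=\sum_\alpha\mathbb E'f_\alpha^2.$$
Adding $v$ to $x$ amounts to adding $\sqrt2v$ to $\xi$. Also, $\mathbb EH_\alpha(\xi+u)=u^\alpha/\sqrt{\alpha!}$ for fixed $u$. By Cauchy–Schwarz, with low-degree norms taken in $\pi'$,
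$$\big(\mathbb E'f(x+v)\big)^2\le\mathbb E'f^2\sum_{|\alpha|\le D}\frac{2^{|\alpha|}}{\alpha!}\|v^\alpha\|_{D-|\alpha|}^2=\mathbb E'f^2\sum_{t=0}^D\frac{2^t}{t!}\sum_{i_1,\dots,i_t\in I}\|v_{i_1}\otimes\cdots\otimes v_{i_t}\|_{D-t}^2.$$

The term $t=0$ equals $1$. For $t\ge1$, each tensor is a signed sum of $2^t$ tensor products of centers. These have degree parameter $D-t<D$. They satisfy (5) in $\pi'$ with the empty pattern, since $T(\pi')+2D\le\eta N$. By induction, each norm is at most $(2\rho)^t$.

The sum is therefore at most $\sum_t(8\rho^2|I|)^t/t!\le\lambda^{|I|}$. Averaging over $y_I$ and using (7) gives $|\mathbb E[f\mathbf 1_P]|\le\Gamma\sqrt{\mathbb Ef^2}$, as required. ∎

### S1.3 Analysis

**Proof of Theorem 3.** Condition on the source outputs and the oracle's information. The samples with $y_i\in S$, together with the labeled samples of the classes in $S$, form an instance. The unlabeled ones have priors $\pi^S(s_i)$.

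Let $\bar\kappa=\max_{c\in S}\kappa(c\mid S)$. For each $c\in S$, the variables $\mathbf 1\{y_i\in S\}\pi_c^S(s_i)^2$ are independent, lie in $[0,1]$, and have mean at most $\bar\kappa$. Since $e^u\le1+2u$ on $[0,1]$, their sum over $i\ge2$ exceeds $2n\bar\kappa+\log(K/\delta)$ with probability at most $\delta/K$.

Let $\mathcal E$ be the event that this happens for no $c\in S$. It has probability at least $1-\delta$ and is independent of $(y_1,s_1)$. On $\mathcal E$, the load is at most $2n\bar\kappa+\log(K/\delta)+\ell+1$.

On $\mathcal E\cap\{y_1\in S\}$, apply Lemma 1 with $P=\{(1,c)\}$ and $r=0$. The conditional error of $f$ is at least $\pi_c^S(s_1)-\lambda\pi_c^S(s_1)^2$. Averaging gives the lower bound
$$\mathbb P(\mathcal E)\,\big(w_c-\lambda\kappa(c\mid S)\big).$$
This proves the claim, which is trivial when the bracket is negative. ∎

**Proof of Theorem 1(b).** Take the minimizing $S$ in (2), so that $\bar\kappa=w_cq_c$. Put $\ell=1$ and $\delta=1/n$. Since $N\ge CL$ and $K\le n$, we have $\eta\le1/600$ for large $C$. Theorem 3 gives error at least $(1-1/n)w_c(1-2q_c)$, which implies the claim. ∎

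## S2 The upgrade

### S2.1 Tools

The notations $\lesssim$ and $O(\cdot)$ hide absolute constants independent of $C_0$ and $C$. We choose $C_0$ large, and then $C$ larger.

We use the following standard Gaussian bounds [20]. Each holds with probability at least $1-2e^{-t}$. For a $p\times q$ standard Gaussian matrix $Z$,
$$\|Z\|^2\lesssim p+q+t,\qquad\|ZZ^\top-qI\|\lesssim\sqrt{q(p+t)}+p+t.\tag{8}$$
For fixed $v,Q$ and independent standard Gaussian vectors $g,g'$,
$$|\langle g,v\rangle|\lesssim\|v\|\sqrt t,\qquad|g^\top Qg'|\lesssim\|Q\|_F\sqrt t+\|Q\|\,t.\tag{9}$$
From here on, $\|\cdot\|$ is the Euclidean or operator norm. In this section we take $t=8L$.

### S2.2 The pair test

**Lemma 2.** *Fix the labels, separated centers, a set $B$ that is not skipped, and distinct $i,j$. With probability at least $1-n^{-6}$, the following hold. If $y_i\ne y_j$, then $i$ and $j$ are not joined. If $y_i=y_j=c$ and $c$ is heavy in $B$, then they are joined.*

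**Proof.** We have $\tau=C_0(\sqrt{bd}+dL/\Delta^2)$, $b'\ge b/2$ and $b'\ge L$. If $c$ is heavy, the number $a$ of its samples among the rows of $X$ satisfies
$$\tau/a\le2\Delta^2/C_0.\tag{10}$$
Let $V$ be the span of the centers of the samples in $B\cup\{i,j\}$, so $\dim V\le\min(K,b+2)$. Let $M=\mathbb EX$. We show that the positive semidefinite matrix $Q$ has three properties:

1. $v^\top Qv\le1.01\|v\|^2$ for all $v\in V$.
2. $\mu_c^\top Q\mu_c\ge0.95\Delta^2$ if $c$ is heavy.
3. $\|Q\|\le1+\Delta^2/(C_0L)$ and $\|Q\|_F^2\lesssim K+\Delta^4/(C_0^3L)$.

**Case $b'\le d$.** Project the rows of $X$ onto $V$, obtaining $Y=M+W$. The orthogonal component is pure noise. Since $b'\le\sqrt{bd}$, (8) gives
$$G:=XX^\top-dI=YY^\top+E,\qquad\|E\|+\|W\|^2\lesssim\sqrt{bd}\le\tau/C_0.$$
Write $\Psi=\psi(G)$. On $V$, the quadratic form of $Q$ equals that of $Y^\top\Psi Y$. Its norm is
$$\|\Psi^{1/2}(G-E)\Psi^{1/2}\|\le1+\|E\|/\tau,$$
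which proves property 1.

For property 2, let $u$ be the indicator of the rows of class $c$, normalized to unit length. Put $v=Y^\top u/\sqrt a\in V$. By (10), $\|v-\mu_c\|\le\|W\|/\sqrt a\lesssim\Delta/C_0$. Since $\|\Psi G\|\le1$ and $t^2\psi(t)\ge t-\tau$ for all real $t$,
$$a\,v^\top Qv=u^\top(G-E)\Psi(G-E)u\ge u^\top Gu-\tau-2\|E\|\ge a\|v\|^2-\tau-3\|E\|.$$
Together with (10) and property 1, this gives $\mu_c^\top Q\mu_c\ge\|\mu_c\|^2-O(\Delta^2/C_0)$.

For property 3, the nonzero eigenvalues of $Q$ are $1+d/t$, where $t\ge\tau$ is an eigenvalue of $G$. This gives the bound on $\|Q\|$. There are at most $K$ such eigenvalues, because $YY^\top$ has rank at most $K$ and $\|E\|<\tau$. There are also at most $5b\Delta^2/\tau$ of them, because
$$G\preceq2MM^\top+(\tau/2)I,\qquad \operatorname{tr}MM^\top\le1.01\,b\Delta^2.$$
Thus $\|Q\|_F^2\le2K+10b\Delta^2d^2/\tau^3$. Now use $\tau^3\ge C_0^3\,bd^2L/\Delta^2$.

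**Case $b'>d$.** Write $X=M+Z$, and let $J$ project onto the column space of $M$. As $K,L\le d$, (8) gives
$$\|JZ\|^2+\|Z^\top Z-b'I\|\lesssim\sqrt{bd}\le\tau/C_0.$$
Put $G=X^\top X-b'I$. On unit vectors in $\ker M$ its quadratic form is below $\tau$. So $Q$ is a projector of rank at most $K$, which proves properties 1 and 3.

Since $M^\top Z+Z^\top M\succeq-\frac12M^\top M-2\|JZ\|^2I$, we have $G\succeq\frac a2\mu_c\mu_c^\top-\tau I$. For $v=(I-Q)\mu_c$ we have $\langle v,\mu_c\rangle=\|v\|^2$, and hence
$$\tau\|v\|^2\ge v^\top Gv\ge\tfrac a2\|v\|^4-\tau\|v\|^2.$$
Thus $\|v\|^2\le4\tau/a$, and (10) proves property 2.

**The test.** The noise vectors $g_i,g_j$ are independent of $Q$. For $\mu\in\{\mu_{y_i},\mu_{y_j}\}$, property 1 gives $\|Q\mu\|^2\le\|Q\|\,\mu^\top Q\mu\le2\|Q\|\Delta^2$. By (9), property 3 and (1),
$$\big|x_i^\top Qx_j-\mu_{y_i}^\top Q\mu_{y_j}\big|\le O\Big(\Delta\sqrt{\|Q\|L}+\|Q\|_F\sqrt L+\|Q\|L\Big)\le0.05\Delta^2.$$
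For a pair in a heavy class, the statistic is at least $0.9\Delta^2$. For different classes,
$$\mu_{y_i}^\top Q\mu_{y_j}\le\tfrac14(\mu_{y_i}+\mu_{y_j})^\top Q(\mu_{y_i}+\mu_{y_j})\le\tfrac{1.01}{4}\cdot3.02\,\Delta^2<0.77\Delta^2,$$
so the statistic is below $0.82\Delta^2$. ∎

### S2.3 Analysis

**Proof of Theorem 2.** The ideal process does not depend on the noise. Along it there are at most $n^5$ triples of a round, a set and a pair. With probability at least $1-1/n$, Lemma 2 holds for all of them.

On this event, suppose the algorithm and the ideal process begin a round with the same $R$. Every component lies within one class. A heavy class forms a clique, so it is a component and is accepted. No subset of a class that is not heavy meets the acceptance count. Both processes therefore remove the same classes, and induction completes the proof. ∎

**Proof of Theorem 1(a).** Use the greedy order of (4). For $t\le K$ and $1\le j\le j_*:=\lceil\log_2n\rceil$, take
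$$A_{t,j}=\{i:\pi^{S_t}_{c_t}(s_i)\ge2^{-j}\}.$$
Fix $u$ with $n\kappa(c_u\mid S_u)\ge CNL$. Put
$$\alpha_j=\mathbb P(1\in A_{u,j},\ y_1=c_u),\qquad\bar\alpha_j=\mathbb P(1\in A_{u,j},\ y_1\in S_u).$$
The definition of the posterior gives $\bar\alpha_j\le2^j\alpha_j$. Splitting its range dyadically gives
$$n\kappa(c_u\mid S_u)\le1+\sum_{j=1}^{j_*}2^{1-j}n\alpha_j.$$
Some $j$ must therefore satisfy $n\alpha_j\ge\frac C{10}N(2^j+L)$. Otherwise the right side would be at most $1+\frac C5N(j_*+L)<CNL$.

For this $j$, let $B=A_{u,j}\cap\{i:y_i\in S_u\}$ have $b$ elements, of which $a$ belong to class $c_u$. By Chernoff's bound, with probability at least $1-n^{-2}$ we have $a\ge n\alpha_j/2$ and $b\le2^{j+1}n\alpha_j$. Then
$$a\ge CNL/20,\qquad a^2/b\ge CN/80,$$
so $c_u$ is heavy in $B$. This holds for all such $u$ with probability at least $1-1/n$.

Suppose the ideal process stops while a class $c_t$ with $n\kappa_{c_t}\ge CNL$ remains. Let $c_u$ be the first remaining class. By (4), the previous paragraph applies to $u$. All remaining classes lie in $S_u$, and removing other classes preserves heaviness. So $c_u$ is still heavy, a contradiction. Theorem 2, applied conditionally on the labels and source outputs, finishes the proof. ∎

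For a prescribed family of rules, define the greedy order using the restricted form of (3). A rule with $n\alpha^2/\bar\alpha\ge CNL/2$ also has $n\alpha\ge CNL/2$, since $\alpha\le\bar\alpha$. Chernoff's bound gives $a\ge n\alpha/2$ and $b\le2n\bar\alpha$. The class is again heavy, and the rest of the argument is unchanged.

## S3 Exhaustive search

**Proof of Theorem 1(c).** Condition on the labels, and let $a=\lceil C_0NL\rceil$. For an $a$-element set $B$, write its mean feature as $\bar x_B=\bar\mu_B+\bar g_B$. Define
$$F(B,B')=\langle\bar x_B,\bar x_{B'}\rangle-d\,|B\cap B'|/a^2.$$
Apply (8) with $p=1$ to the rescaled vectors $\bar g_B\pm\bar g_{B'}$, and (9) to $\langle\bar g_B,\mu_c\rangle$, with $t=8aL$. By a union bound, simultaneously for all $B,B',c$,
$$|\langle\bar g_B,\mu_c\rangle|+|F(B,B')-\langle\bar\mu_B,\bar\mu_{B'}\rangle|\le O\big(\Delta\sqrt L+\sqrt{dL/a}+L\big)\le0.01\Delta^2.$$

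Call $B$ *dense* if $F(B,B)\ge0.98\Delta^2$. Every $a$-set within one class is dense. If $p,p'$ are the vectors of class proportions in $B,B'$, then
$$\langle\bar\mu_B,\bar\mu_{B'}\rangle\le(0.5+0.51\langle p,p'\rangle)\Delta^2.$$
A dense set therefore has $\max_cp_c\ge\|p\|^2\ge0.92$.

Two dense sets with different majority classes have $\langle p,p'\rangle\le0.16$, so $F\le0.60\Delta^2$. Two with the same majority class have $F\ge0.67\Delta^2$, since all inner products of centers are at least $-1.01\Delta^2$. By enumerating all pairs of $a$-sets, we can thus group the dense sets by majority class.

For each group and each sample $i$, take the lexicographically first set $B$ in the group that avoids $i$, if there is one. Assign $i$ to the group when $\langle x_i,\bar x_B\rangle\ge0.7\Delta^2$.

On the event above, this $B$ is the first dense set that avoids $i$ and has a given majority class $c$. That set is defined without reference to $g_i$. Since $\|\bar x_B\|^2\le2\Delta^2+d/a$, (9) and a union bound over $(i,c)$ show that $\langle x_i,\bar x_B\rangle$ is within $0.05\Delta^2$ of $\langle\mu_{y_i},\bar\mu_B\rangle$. The latter is at least $0.82\Delta^2$ if $y_i=c$, and at most $0.55\Delta^2$ otherwise.

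Hence, with probability at least $1-1/n$, every class with more than $a$ samples is recovered. By Chernoff's bound, with probability at least $1-1/n$ this includes every class with $nw_c\ge CNL$. ∎

## S4 Gaussian prototypes

**Proof of Proposition 1.** Write $q(c)=K\kappa(c\mid[K])$, and note that $k\le K\le2k$. By (2) and (3),
$$q(c)\le q_c\le\max_{c'}q(c').\tag{11}$$

**Lower bound.** For a shared class and $t>\sqrt\theta$, the rule $s_c\ge t\sqrt{2\log k}$ has recall $\alpha=k^{-(t-\sqrt\theta)^2+o(1)}$. It selects a sample of any other class with probability $k^{-t^2+o(1)}$. By (3),
$$q(c)\ge\frac{\alpha^2}{\alpha+k^{1-t^2+o(1)}}.$$
Substituting the stated $t$ gives $k^{-\varphi(\theta)+o(1)}$.

**Upper bound.** Put $\Lambda_c=e^{\beta s_c-\beta^2/2}$ and $\Sigma=m+\sum_{c\le k}\Lambda_c$. The posterior is $\Lambda_c/\Sigma$ for a shared class and $1/\Sigma$ for a new class.

Given any label, at least $k-1$ scores are independent standard Gaussians. Each exceeds $\beta$ with probability $k^{-\theta+o(1)}$, and then contributes at least $k^\theta$ to $\Sigma$. By Chernoff's bound, $\Sigma\ge k^{1-o(1)}$ outside an event of superpolynomially small probability.

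Hence $q(c)\le k^{-1+o(1)}$ for a new class. For a shared class and any $\gamma\in[0,1]$, the inequality $\min(1,u)\le u^\gamma$ gives
$$q(c)\le k^{-\gamma+o(1)}\,\mathbb E[\Lambda_c^\gamma\mid y=c]=k^{\theta\gamma(1+\gamma)-\gamma+o(1)}.$$
Taking $\gamma=\min\{1,(1-\theta)/(2\theta)\}$ gives $k^{-\varphi(\theta)+o(1)}$. With (11), this settles the shared classes.

**New classes.** The upper bound follows from (11) and from taking $S$ to be the set of new classes. For the lower bound, either $S$ contains a shared class, to which the rule above applies, or it contains only new classes. In the second case, selecting everything has precision times recall at least $1/m$.

**Hard pseudo-labels.** By symmetry, the pseudo-label $\hat y$ is uniform on $[k]$. Thus $\mathbb P(y=c\mid\hat y=j)\le\mathbb P(\hat y=j\mid y=c)$, and
$$q(c)\le\sum_j\mathbb P(\hat y=j\mid y=c)^2\le p^2+\frac1{k-1},$$
where $p$ is the accuracy on a shared class.

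For each fixed $\varepsilon>0$, the largest wrong score exceeds $(1-\varepsilon)\sqrt{2\log k}$ outside an event of superpolynomially small probability. Hence $p\le k^{-(1-\sqrt\theta)^2+o(1)}$, and (11) gives the stated bound.

It remains to compare exponents. We always have $\varphi(\theta)<1$. For $\theta\le1/3$,
$$2(1-\sqrt\theta)^2-\varphi(\theta)=(1-2\sqrt\theta)^2,$$
which vanishes only at $\theta=1/4$. For $\theta\ge1/3$, we have $\varphi(\theta)/(1-\sqrt\theta)^2=(1+\sqrt\theta)^2/(4\theta)<2$. ∎
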